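# Borrowing without Prophecy: A Pure Simply Typed Translation of Mutable References and One-Shot Closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** RustHorn removes mutable references from a program by guessing their final values. We show that the guess can be avoided and determine what this costs. Our source language is a monomorphic Rust-like calculus with recursion, nested mutable borrows, and one-shot closures that can capture references and be stored behind them. Its reusable closures capture only copyable values, and its recursive types contain only first-order data. We translate it into the pure, deterministic, simply typed λ-calculus with recursion, adding no base types and preserving the whole input-output tree. Hence monadic second-order model checking is decidable for its finite-data programs. The cost is type order: a program on $k$ input streams, whose prophecy translation has constant order, requires order $\Theta(k)$ as a deterministic recursion scheme.

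## 1 Introduction

Many verifiers for Rust rest on one expectation: a program that obeys the ownership discipline is a functional program in disguise. The obstacle is the mutable borrow. A write through a borrowed reference must eventually reach the lender, and the identity of the lender is known only at run time.

RustHorn, by Matsushita, Tsukada and Kobayashi [14], overcomes this obstacle with a *prophecy*. The lender guesses the value that it will get back, and the borrower checks the guess when it releases the reference. For example,

```rust
let mut b = false; let m = &mut b; *m = input(); out(b)
```

becomes

```ocaml
let b = guess () in assume (input () = b); out b
```

The heap disappears, and no data structure replaces it. The authors propose to extend this translation to closures and to use it for higher-order and temporal model checking, and they leave both directions open [14, §3.5].

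The output, however, is not an ordinary functional program: it guesses, and it blocks when a guess is wrong. We ask whether borrowing can be expressed by pure functions alone.

### 1.1 Challenges in Removing Prophecies

Consider the following program, called with two empty jobs. The functions `more`, `in1` and `in2` each read a bit, and `out` prints one.

```rust
type Job<'a> = Box<dyn FnOnce() + 'a>;
fn zip(j1: Job, j2: Job) {
  if more() {
    let (mut b1, mut b2) = (false, false);
    let (m1, m2) = (&mut b1, &mut b2);
    zip(Box::new(move || { *m1 = in1(); j1() }),
        Box::new(move || { *m2 = in2(); j2() }));
    out(b1); out(b2);
  } else { j1(); j2() }
}
```

It reads a number $n$ in unary, reads two words of length $n$, and prints them interleaved. Each job captures references into unboundedly many stack frames, and its type reveals nothing about them. The prophecy translation is short.

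```ocaml
let rec zip j1 j2 =
  if more () then begin
    let b1 = guess () and b2 = guess () in
    zip (fun () -> assume (in1 () = b1); j1 ())
        (fun () -> assume (in2 () = b2); j2 ());
    out b1; out b2
  end else (j1 (); j2 ())
```

The completed runs of the two programs agree, but their branching does not. The second program commits to both words before it reads either, and it blocks on all others. Thus a property such as "for every first word there is a second word such that …" is not preserved.

The usual deterministic alternatives have other problems. A job cannot return the updated variables as a tuple, because their number is unbounded. Passing a heap, or representing closures as syntax trees, introduces unbounded data. A Boolean program then leaves the class for which higher-order model checking is decidable [16].

### 1.2 Our Approach: Bound the Transfers of Control

**Key Idea.** Divide the one-shot closures of a running program, including its return continuations, into two groups. Either group may be arbitrarily large. Nevertheless, *the types of the closures exposed across the boundary bound the number of times that control crosses it*. Each crossing consumes one closure and exposes only closures of smaller total type size.

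We can therefore treat the two groups as coroutines. Each one, when it yields, passes the rest of itself to the other. In general this requires a recursive type. Here the conversation has bounded length, so the type is finite.

References do not immediately fit this picture, since one reference can be used many times. We first replace them by cells that are accessed at most three times. Every use of a reference moves its content to a new cell and leaves behind a one-shot closure that can fetch the content back.

**Contributions.** We work in a monomorphic calculus in which reusable closures capture only copyable values and recursive types contain only first-order data. There is no bound on the recursion depth or on the number of references that a one-shot closure captures. References may point to references, to closures, and into lists and trees of data.

1. Every program has the same input-output tree as a pure, deterministic, simply typed program over the same base types and operations (Theorem 1). The translation needs neither lifetimes nor explicit releases of references.
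2. Finite-data programs generate exactly the trees of higher-order recursion schemes. Their monadic second-order (MSO) model checking is therefore decidable (Corollary 1).
3. The $k$-stream version of `zip` requires a recursion scheme of order $\Theta(k)$, whatever the size of the scheme (Theorem 2). Its prophecy translation has order two, in direct style, for every $k$.

Section 2 defines the calculus and Section 3 the translation. Section 4 gives the lower bound, Section 5 discusses related work, and Section 6 concludes. The appendices contain the full proofs.

## 2 Core Language

### 2.1 Syntax

We use continuation-passing style.

$$
\begin{aligned}
A,B &::= d \mid 1 \mid A\times B \mid A+B \mid \mathsf{once}\,A \mid \mathsf{fn}\,A \mid \mathsf{ref}\,A\\
e &::= () \mid (x,y) \mid \mathsf{inj}_i\,x \mid op\,x \mid \lambda x.c \mid \mathsf{rec}\,f\,x.c\\
&\quad\mid \mathsf{new}\,x \mid \mathsf{swap}(x,y) \mid \mathsf{borrow}\,x \mid \mathsf{split}\,x\\
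c &::= \mathsf{let}\ x=e\ \mathsf{in}\ c \mid \mathsf{let}\ (x,y)=z\ \mathsf{in}\ c \mid \mathsf{case}\ z\ \{x.c_0,\ x.c_1\} \mid x\,y \mid a(c_1,\dots,c_n)
\end{aligned}
$$

**Data.** Each base type $d$ has a set of constants. A *data type* is built from base types, $1$, $\times$ and $+$. An operation $op$ is a total function between data types.

A base type $d$ may be declared *recursive*, with a data type $U_d$ as its unfolding. Its constants are then the terms $\mathsf{fold}\,v$ with $v:U_d$, and $\mathsf{fold}$ and $\mathsf{unfold}$ are operations. For example, $U_{\mathsf{list}}=1+\mathsf{int}\times\mathsf{list}$.

A *finite-data* program uses no base types or operations. It still has $\mathsf{bool}=1+1$.

**Procedures.** A procedure of type $\mathsf{once}\,A$ can be called at most once, and one of type $\mathsf{fn}\,A$ any number of times. We abbreviate $A\multimap B=\mathsf{once}(A\times\mathsf{once}\,B)$. Direct-style code stands for its usual call-by-value expansion with one-shot continuations. For instance, $\mathsf{let}\ y=f(x)\ \mathsf{in}\ c$ calls $f$ with $(x,\lambda y.c)$.

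**Events.** The symbol $a$ ranges over a finite ranked alphabet. A binary event can read a bit, a unary event can print one, and a nullary event halts. There is a distinguished nullary event $\mathsf{err}$.

### 2.2 Type System

Commands have no result type. We have $\lambda x.c:\mathsf{once}\,A$ if $c$ is well typed with $x:A$. We have $\mathsf{rec}\,f\,x.c:\mathsf{fn}\,A$ if $c$ is well typed with $f:\mathsf{fn}\,A$ and $x:A$. A call $x\,y$ requires $y:A$ and either $x:\mathsf{once}\,A$ or $x:\mathsf{fn}\,A$. Products, sums and operations are typed as usual. The reference primitives have the following argument and result types.

| Primitive | Argument | Result |
|---|---|---|
| $\mathsf{new}$ | $A$ | $\mathsf{ref}\,A$ |
| $\mathsf{swap}$ | $\mathsf{ref}\,A$ and $A$ | $\mathsf{ref}\,A\times A$ |
| $\mathsf{borrow}$ | $\mathsf{ref}\,A$ | $\mathsf{ref}\,A\times\mathsf{ref}\,A$ |
| $\mathsf{split}$ | $\mathsf{ref}(A\times B)$ | $\mathsf{ref}(A\times B)\times(\mathsf{ref}\,A\times\mathsf{ref}\,B)$ |
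| $\mathsf{split}$ | $\mathsf{ref}(A+B)$ | $\mathsf{ref}(A+B)\times(\mathsf{ref}\,A+\mathsf{ref}\,B)$ |
| $\mathsf{split}$ | $\mathsf{ref}\,d$, with $d$ recursive | $\mathsf{ref}\,d\times\mathsf{ref}\,U_d$ |

A type is *copyable* if it is built by $\times$ and $+$ from $1$, base types and types $\mathsf{fn}\,A$. Two rules express ownership.

- A variable of non-copyable type is used at most once. An occurrence under $\lambda$ counts as a use. The branches of a case or an event are alternatives and may share variables.
- Every free variable of $\mathsf{rec}\,f\,x.c$ has a copyable type.

A *program* $\Pi$ is a closed, well-typed command with explicit types.

### 2.3 Operational Semantics

The values are

$$v,w ::= \mathit{const} \mid () \mid (v,w)\mid \mathsf{inj}_i\,v\mid\langle\mathsf{rec}\,f\,x.c,\rho\rangle\mid p\mid(\alpha,t).$$

An environment $\rho$ maps variables to values and is always restricted to the free variables of its code. A *port* $p$ is the name of a one-shot procedure. A *pointer* $(\alpha,t)$ consists of an address and a tag.

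A state consists of a control, a store, a heap and a forest of tags. The control is a pair $(c,\rho)$ or a *message* $p\triangleleft w$. The store is a finite set of objects $\mathsf{clo}(p;\lambda x.c,\rho)$, each of which *offers* its port $p$. A program starts with everything empty except the control.

**Calls.** Data expressions, $\mathsf{rec}$, pair elimination and case have the usual rules. Evaluating $\lambda x.c$ adds an object with a fresh port and returns that port.

If $\rho(x)$ is $F=\langle\mathsf{rec}\,f\,z.c,\rho'\rangle$, then $(x\,y,\rho)$ steps to $(c,\rho'[f\mapsto F,z\mapsto\rho(y)])$. If $\rho(x)$ is a port $p$, it steps to $p\triangleleft\rho(y)$. A message $p\triangleleft w$ removes $\mathsf{clo}(p;\lambda z.c,\rho')$ from the store and steps to $(c,\rho'[z\mapsto w])$.

**References.** The heap $H$ maps locations to values. An address $\alpha$ is a location followed by a path through the constructors pair, $\mathsf{inj}_i$ and $\mathsf{fold}$. We write $H(\alpha)$ for the subvalue at that path. Each tag belongs to one address. It is *live* while it is in the forest and *dead* afterwards.

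The expression $\mathsf{new}\,v$ stores $v$ at a fresh location and returns a pointer to it with a fresh root tag. The other three primitives, applied to $m=(\alpha,t)$, step to $\mathsf{err}$ if $t$ is dead. Otherwise they *remove all proper descendants of $t$ from the forest* and proceed as follows.

- $\mathsf{swap}(m,w)$ returns $(m,H(\alpha))$ and overwrites $H(\alpha)$ with $w$.
- $\mathsf{borrow}\,m$ returns $(m,(\alpha,t'))$ for a fresh child $t'$ of $t$.
- If $H(\alpha)=C(v_1,\dots,v_n)$, then $\mathsf{split}\,m$ returns $(m,C^\circ((\alpha.1,t_1),\dots,(\alpha.n,t_n)))$ for fresh children $t_i$ of $t$. Here $C^\circ=C$, except that $\mathsf{fold}^\circ$ is the identity.

Only copyable values are duplicated, and they contain no ports or pointers. Induction on runs therefore shows that values keep their types, that each port and tag occurs at most once among the values of a state, and that each occurring port is offered by exactly one object. Lemma 2 also shows that the address of a live tag always exists.

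**The Tree of a Program.** All the steps above are silent. If a run reaches $a(c_1,\dots,c_n)$, its tree has root $a$, and the $i$-th subtree is obtained by continuing with $c_i$ in a copy of the state. An infinite silent run gives the leaf $\bot$. This defines $\mathrm{Tree}(\Pi)$.

**Expressivity and Limitations.** The type $\mathsf{ref}\,A$ models both `Box<A>` and `&mut A`, and $A\multimap B$ models `Box<dyn FnOnce(A) -> B>`. To read through a reference, or to reborrow through a nested one, we swap the content out for a dummy value and then swap it back. A mutable closure whose captured state has a known type is a pair of that state and a reusable function. Shared references can be modelled by copyable snapshots, as RustHorn's translation does.

The tags are a mutable-only variant of those in Stacked Borrows and Tree Borrows [8, 20]. Using a lender invalidates its borrowers, and a borrow checker is meant to exclude any later use of them. We do not fix a checker, since our results cover programs both with and without such errors. In a run that never uses a dead tag, the tags have no effect on behaviour.

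The calculus has no polymorphism, threads, interior mutability or `dyn FnMut`. It has no references or closures inside recursive types. Our theorems concern this calculus, and we do not formalize a translation into it from Rust source code.

## 3 Pure Representation of Programs

### 3.1 Target Language

The target is the call-by-name λY-calculus: the simply typed λ-calculus with finite products and fixed points $\mathsf{fix}\,f.M$. Its ground types are the base types and a type $o$ of trees. An event of arity $n$ is a constant of type $o^n\to o$.

Ground types have order $0$. The order of a product is the maximum order of its factors, and $\mathrm{ord}(\sigma\to\sigma')=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\sigma'))$.

A *pattern* $P$ of a $\mathsf{ref}$-free source type is a value of that type built from $()$, pairs and injections over distinct leaves. A leaf of type $d$ or $\mathsf{fn}\,B$ is a variable, and a leaf of type $\mathsf{once}\,B$ is a port. We list these from left to right as $\mathrm{var}\,P$ and $\mathrm{pt}\,P$. Up to renaming, each type has finitely many patterns.

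An operation $op:A\to B$ gives one target constant $op_P$ for each pattern $P$ of $A$. It takes the data of $P$ and one continuation for each pattern $Q$ of $B$. For constants $\vec n$,

$$op_P\ \vec n\ (M_Q)_Q\ \to\ M_{Q_0}\,\vec m\qquad\text{if } op(P[\vec n])=Q_0[\vec m].$$

Terms are evaluated by weak head reduction. The tree of a closed term of type $o$ is defined as for programs.

### 3.2 From References to Three-Port Cells

The *cell calculus* drops $\mathsf{ref}$ and its primitives. It adds an expression $\mathsf{share}\,x$ of type $(A\multimap A)^3$ for $x:A$. Evaluating it returns three fresh ports and adds an object $\mathsf{cell}(I;v)$, where $I$ lists those ports and $v$ is the value of $x$.

The cell offers the ports in $I$, and each of them performs one exchange. For $p\in I$, the message $p\triangleleft(w,r)$ replaces the object by $\mathsf{cell}(I\setminus p;w)$ and steps to $r\triangleleft v$. The invariant on ports from Section 2.3 still holds.

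We translate $\Pi$ to a program $\Pi^*$ of the cell calculus. A *thunk* for $A$ has type $\Theta_A=1\multimap A^*$. We put

$$(\mathsf{ref}\,A)^*=(\Theta_A\multimap\Theta_A)^2.$$

The translation is homomorphic elsewhere, except that it expands the reference primitives by the following direct-style macros.

```
bad         = λ_. err
val v       = λ_. v
box θ       = let (p,q,r) = share θ in ((p,q), λ_. r(bad)())

use (p,q) B = let v      = p(bad)() in
              let (θ,x)  = B v      in
              let (m,θ') = box θ    in
              q(θ'); (m,x)

new v       = fst (box (val v))
swap(m,w)   = use m (v ↦ (val w, v))
borrow m    = use m (v ↦ let (m1,θ1) = box (val v) in (θ1, m1))
split m     = use m (C(v1,…,vn) ↦
                let (mi,θi) = box (val vi) for i = 1,…,n in
                (λ_. C(θ1(),…,θn()), C°(m1,…,mn)))
```

These macros respect the ownership rules. A reference is two ports of a cell. The third port belongs to the cell's *recall thunk*, which is the second result of `box`.

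The macro `use` takes the content out through the first port. It then moves the reference to a new cell and deposits that cell's recall thunk through the second port. If the lender recalls the content first, the reference finds `bad`.

### 3.3 From Cells to Pure Terms

**Interfaces.** An *interface* $(I;O)$ consists of two lists of typed ports, all distinct. It describes a group of objects that offers the ports $I$ and *holds*, that is, may call, the ports $O$. We write $\cdot$ for concatenation and $\varepsilon$ for the empty list. Define target types by $d^\dagger=d$ and

$$
\begin{aligned}
\mathrm{Obj}(I;O)&=\prod_{p\in I}\ \prod_{P}\ \bigl((\mathrm{var}\,P)^\dagger\to \mathrm{Obj}(O\cdot\mathrm{pt}\,P;\ I\setminus p)\to o\bigr),\\
(\mathsf{fn}\,A)^\dagger&=\prod_P\ \bigl((\mathrm{var}\,P)^\dagger\to\mathrm{Obj}(\mathrm{pt}\,P;\varepsilon)\to o\bigr).
\end{aligned}
$$

Here $P$ ranges over the patterns of the argument type of $p$ in the first line and of $A$ in the second. The sequence $(\mathrm{var}\,P)^\dagger$ consists of the translated types of the variables of $P$.

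Thus a caller supplies the data of its message and *the rest of the program*. The rest of the program offers $O$ and the ports in the message, and it holds what remains of $I$. Port names only specify positions in these products and do not occur in target terms.

**Notation.** A *symbolic value* $s=P[\vec u]$ is a pattern with target terms in place of its variables. We write $M.p(s)$ for component $(p,P)$ of $M$ applied to $\vec u$. We use $F(s)$ similarly for $F:(\mathsf{fn}\,A)^\dagger$.

We write $s'$ for $s$ with its ports renamed to fresh ones, and $s'{\to}s$ for the map that undoes this renaming. An equation $M.p(P)\,z=M'$ defines component $(p,P)$ of a tuple $M$ to be $\lambda\,\mathrm{var}\,P.\,\lambda z.\,M'$.

**Combinators.** The following three combinators are macros. Each expands to a finite term (Lemma 3).

Let $M_i:\mathrm{Obj}(I_i;O_i)$ for $i=1,2$, with $I_1\cap I_2=O_1\cap O_2=\emptyset$. Let $I$ list $(I_1\cup I_2)\setminus(O_1\cup O_2)$ and let $O$ list $(O_1\cup O_2)\setminus(I_1\cup I_2)$, in whatever order the context requires. The *link* of the two groups has type $\mathrm{Obj}(I;O)$:

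$$\mathrm{Link}(M_1,M_2).p(P)\,z=M_i.p(P)\ \mathrm{Link}(M_{3-i},z)\qquad(p\in I\cap I_i).\tag{1}$$

For a type-preserving injection $\varphi:I\to O$, the *forwarder* has type $\mathrm{Obj}(I;O)$:

$$\mathrm{Fwd}_\varphi.p(P)\,z=z.\varphi(p)(P')\ \mathrm{Fwd}_{\psi},\qquad\psi=\varphi|_{I\setminus p}\cup(P'{\to}P).\tag{2}$$

A *cell* with content $s$ has type $\mathrm{Obj}(I;\mathrm{pt}\,s)$:

$$\mathrm{Cell}(I,s).p((P,r))\,z=z.r(s')\ \mathrm{Link}\bigl(\mathrm{Cell}(I\setminus p,P),\ \mathrm{Fwd}_{s'\to s}\bigr).\tag{3}$$

The forwarder in (3) has interface $(\mathrm{pt}\,s';\mathrm{pt}\,s)$.

**Commands.** Let $\gamma$ map the free variables of $c$ to symbolic values with pairwise distinct ports. Let $E:\mathrm{Obj}(L;\varepsilon)$, where $L$ contains those ports. We define $T(c,\gamma,E):o$ by recursion on $c$, always restricting $\gamma$ to the relevant free variables.

Units, pairs, injections, pair elimination and case are executed on the symbolic values at translation time. They leave $E$ unchanged. The other clauses are as follows, with $p$ and $I$ fresh in the allocation clauses.

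$$
\begin{aligned}
T(a(c_1,\dots,c_n),\gamma,E)&=a\ T(c_1,\gamma,E)\cdots T(c_n,\gamma,E)\\
T(\mathsf{let}\ x=op\,y\ \mathsf{in}\ c,\gamma,E)&=op_P\,\vec u\ \bigl(\lambda\,\mathrm{var}\,Q.\,T(c,\gamma[x\mapsto Q],E)\bigr)_Q\quad\text{if }\gamma(y)=P[\vec u]\\
T(\mathsf{let}\ x=\lambda y.c_1\ \mathsf{in}\ c,\gamma,E)&=T(c,\gamma[x\mapsto p],\mathrm{Link}(\mathrm{Clo}(p,\lambda y.c_1,\gamma),E))\\
T(\mathsf{let}\ x=\mathsf{share}\,y\ \mathsf{in}\ c,\gamma,E)&=T(c,\gamma[x\mapsto I],\mathrm{Link}(\mathrm{Cell}(I,\gamma(y)),E))\\
T(\mathsf{let}\ x=\mathsf{rec}\,f\,y.c_1\ \mathsf{in}\ c,\gamma,E)&=T(c,\gamma[x\mapsto\mathrm{Fun}(\mathsf{rec}\,f\,y.c_1,\gamma)],E)\\
T(x\,y,\gamma,E)&=E.p(s')\ \mathrm{Fwd}_{s'\to s}\quad\text{if }\gamma(x)=p,\ \gamma(y)=s\\
T(x\,y,\gamma,E)&=F(s)\ \mathrm{Link}(\mathrm{Fwd}_\emptyset,E)\quad\text{if }\gamma(x)=F,\ \gamma(y)=s
\end{aligned}
$$

In the last two clauses, the forwarders have interfaces $(\mathrm{pt}\,s';L\setminus p)$ and $(\varepsilon;L\setminus\mathrm{pt}\,s)$ respectively. They absorb the ports that the command discards.

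A one-shot closure has type $\mathrm{Obj}(p;\mathrm{pt}\,\gamma)$, where $\gamma$ is restricted to the captured variables:

$$\mathrm{Clo}(p,\lambda y.c,\gamma).p(P)\,z=T(c,\gamma[y\mapsto P],z).\tag{4}$$

A reusable closure is

$$\mathrm{Fun}(\mathsf{rec}\,f\,y.c,\gamma)=\mathsf{fix}\,f.\ \bigl(\lambda\,\mathrm{var}\,P.\,\lambda z.\,T(c,\gamma[f\mapsto f,y\mapsto P],z)\bigr)_P.\tag{5}$$

Finally, put $[\![\Pi]\!]=T(\Pi^*,\emptyset,())$. The translation is modular: the type of a translated function depends only on its source type, and its body is produced without inspecting its callers.

**Example 1.** For jobs $j_1,j_2:1\multimap1$, we get $\mathrm{Obj}(j_1;\varepsilon)\cong o\to o$, the familiar continuation-passing type. The $j_1$-component of $\mathrm{Obj}(j_1j_2;\varepsilon)$ has type $(\mathrm{Obj}(j_2;\varepsilon)\to o)\to o$. It runs the first job and passes an updated second job to its continuation. Neither type depends on how many references the jobs capture.

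### 3.4 Correctness of the Pure Representation

Let $h(\Pi)$ be one plus the total size of the types of the $\lambda$, $\mathsf{rec}$ and $\mathsf{share}$ expressions in $\Pi^*$.

**Theorem 1 (Elimination of Borrows).** *For every program $\Pi$ of Section 2, $[\![\Pi]\!]$ is a closed λY-term of type $o$, computable from $\Pi$, over the same base types and operations. It satisfies*

$$\mathrm{Tree}([\![\Pi]\!])=\mathrm{Tree}(\Pi),$$

*and all types in it have order $O(h(\Pi))$.*

*Proof.* The details are in Appendix A. The cells of $\Pi^*$ form trees that mirror both the heap and the forest of tags, which gives $\mathrm{Tree}(\Pi)=\mathrm{Tree}(\Pi^*)$ (Lemma 2). The macros terminate, are well typed and obey the order bound (Lemma 3). Each term needed to simulate $\Pi^*$ describes a network of closures, cells and forwarders. Erasing the forwarders recovers the simulated state, which gives $\mathrm{Tree}(\Pi^*)=\mathrm{Tree}([\![\Pi]\!])$ (Lemma 5). ∎

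A *recursion scheme* is a finite deterministic system of simply typed equations $F\,\vec x=M$ over $o$ and the events. Its order is the largest order of a defined symbol. Ong [16] proved that the MSO theory of the generated tree is decidable, uniformly in the scheme. He also proved that, for schemes of order at most $n$ with $n\ge1$, acceptance of this tree by an alternating parity automaton is in $n$-EXPTIME.

**Corollary 1.** *The finite-data programs of Section 2 generate exactly the trees of recursion schemes. It is decidable whether the tree of such a program satisfies a given MSO sentence.*

*Proof.* For a finite-data program, $o$ is the only ground type in $[\![\Pi]\!]$. Remove products by distributing $\to$ over them and currying. A fixed point at a product type becomes a mutual recursion. The usual λ-lifting then gives a scheme with the same tree [17], and the order rises by at most one. Ong's theorem applies.

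Conversely, put a scheme in η-long form. Translate each type $\sigma_1\to\dots\to\sigma_n\to o$ to $\mathsf{fn}$ of the product of the translated $\sigma_i$. Translate abstractions to reusable closures, and express mutual recursion by nested $\mathsf{rec}$. All types are copyable, and calls perform the head reductions of the scheme. ∎

In particular, assertion safety, termination, fair termination and CTL\* properties of the events are decidable for finite-data programs. So is the absence of uses of invalidated references.

### 3.5 Discussions

**Leaked References.** RustHorn checks a prophecy when its reference is released, so leaks and discarded closures need special care [14, §3.5]. Here the lender fetches the value, and the borrower need not do anything. References and closures can be silently forgotten.

**Infinite Data.** The term $[\![\Pi]\!]$ does not depend on how the data operations are interpreted. Any method for proving properties of the trees of pure higher-order programs over integers or lists therefore applies to the source programs.

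**Reusable Closures with Hidden State.** Theorem 1 cannot be extended to `Box<dyn FnMut() -> bool>`. As in the encodings of Kobayashi [9], this type provides counters. Zero always returns false. The successor of $g$ returns true on its first call and delegates to $g$ afterwards. A call is then a combined test and decrement.

Two such values simulate a two-counter machine with finite data. A computable tree-preserving translation into recursion schemes would therefore decide the halting problem.

**Cells with Unboundedly Many Accesses.** Section 3.3 works for any fixed number of ports per cell. It cannot work for a freely copyable cell that holds an optional one-shot thunk, since this is again a counter. An increment replaces the content $x$ by a thunk that writes $x$ back. A decrement takes the thunk out and runs it.

## 4 The Cost of Removing Prophecies

Theorem 1 raises the type order. We now show that this is unavoidable unless the translation introduces unbounded data.

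Let $\mathit{Zip}_k$ be the program of Section 1.1 with $k$ jobs, followed by a nullary event $\mathsf{end}$. In our calculus, each frame creates its $i$-th variable and reference by $\mathsf{borrow}(\mathsf{new}\ \mathsf{false})$, and it reads and writes by $\mathsf{swap}$. This is a finite-data program. Its references point only to Booleans, and it never reaches $\mathsf{err}$.

Write $Z_k$ for its tree. A finite branch first chooses $n$ at binary nodes labelled $\mathsf{more}$. For $i=1,\dots,k$ in turn, it chooses $w_i\in\{0,1\}^n$ at binary nodes labelled $\mathsf{in}_i$. It then prints

$$w_1[0]\cdots w_k[0]\ \ w_1[1]\cdots w_k[1]\ \ \cdots\ \ w_1[n-1]\cdots w_k[n-1]$$

and ends.

**Theorem 2 (Linear Order Is Necessary).** *There is a constant $k_0$ such that the following hold for all $k>k_0$.*

1. *The problem of whether a given alternating parity automaton accepts $Z_k$ is not in $(k-k_0)$-EXPTIME.*
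2. *Every recursion scheme that generates $Z_k$ has order greater than $k-k_0$.*
3. *Some recursion scheme of order $O(k)$ generates $Z_k$.*

*Proof.* An automaton can treat each input word as a block of quantifiers and evaluate a quantifier-free formula on the output. Appendix B derives (1) from this observation. Statement (2) follows from (1) and Ong's upper bound.

For (3), $\mathit{Zip}_k^*$ has one $\mathsf{rec}$ expression, whose type has size $O(k)$. It has $O(k)$ expressions $\lambda$ and $\mathsf{share}$, whose types have constant size. Hence $h(\mathit{Zip}_k)=O(k)$, and Theorem 1 and the proof of Corollary 1 apply. ∎

The prophecy translation of $\mathit{Zip}_k$ is one function with $k$ arguments of type `unit -> unit`. Guessing thus saves an unbounded number of type orders.

Statement (1) also shows that MSO model checking of finite-data programs is not elementary. Consequently, no elementary-time reduction can take this problem to automaton model checking of schemes of bounded order, even if the reduction changes the property.

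## 5 Related Work

**Prophecy-Based Verification.** RustHorn's representation [14] underlies Creusot [5] and has a semantic justification in RustHornBelt [12]. Nagatomi et al. [15] adapt it to message passing. These works aim at compact verification conditions. Our translation can be large and is meant to settle expressiveness and decidability.

**Functional Translations without Prophecy.** Aeneas [6] returns borrowed values to their lenders through backward functions. It now supports common uses of nested borrows and mutable iterators [7]. Our thunks for `split` play a similar role to backward functions. We know of no earlier theorem that eliminates arbitrary nested borrows, together with closures capturing unboundedly many of them, within simple types.

Charguéraud and Pottier [3] translate a calculus of capabilities into a pure polymorphic language, using maps for regions. Matsushita and Ishii [13] model mutable borrowing purely by means of histories. Our target uses neither kind of auxiliary data, which is what makes Corollary 1 possible.

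**Decidable Higher-Order Programs with State.** The closest result is due to Kobayashi [9]. He decides reachability for a linearly typed language with Boolean references by translating it into finitary PCF. His closures can be called repeatedly, but their types bound the state that they capture. He also sketches an extension to borrowing that uses prophecies [9, §4.4.2].

Our one-shot closures capture unbounded state, our references can store closures, and our treatment of borrowing preserves branching. Clairambault, Grellois and Murawski [4] use linear types to refine the complexity of model checking for schemes, in a language without state.

**Coroutines and Interaction.** Passing the other party as an argument is a known way to implement coroutines with recursive types [11, 18]. Our link is related to the composition of resumptions [1]. Forwarders come from encodings of name passing by fresh names [2], and our patterns are the ultimate patterns of Lassen and Levy [10]. What we add is the reduction of borrowing to cells with boundedly many accesses, and the proof that these constructions then stay within simple types under unrestricted recursion.

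## 6 Conclusion

In a monomorphic calculus whose reusable closures capture only copyable values and whose recursive types contain only data, mutable borrows and one-shot closures can be replaced by pure simply typed functions. The replacement preserves the whole input-output tree, so MSO model checking is decidable over finite data. Prophecy is therefore not needed to express these programs. It does make them simpler: without it, and without new data, the type order must grow linearly on the family $\mathit{Zip}_k$.

## A Proof of the Correctness of the Pure Representation

We use the following principle twice. Consider two deterministic systems, the first of which never gets stuck, and a relation between their states with three properties.

- Each silent step of the first is matched by finitely many silent steps of the second, preserving the relation.
- An infinite silent run is matched by infinitely many steps.
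- Each event is matched by the same event, with related successors.

Then related states have the same tree, by induction on the depth of its nodes.

### A.1 Loan Trees

A *loan tree* is a finite tree

$$\tau::=v\mid C(\tau_1,\dots,\tau_n)\mid\kappa[\tau],$$

where $v$ is a value of the cell calculus, $C$ is a constructor and $\kappa$ is a cell. No cell labels two nodes. The value $|\tau|$ is obtained by erasing the cell nodes. In a given store, thunks *represent* loan trees as follows.

- The thunk $\mathsf{val}\,v$ represents $v$.
- The thunk $\lambda\_.\,C(\theta_1(),\dots,\theta_n())$ represents $C(\tau_1,\dots,\tau_n)$ if each $\theta_i$ represents $\tau_i$.
- The recall thunk of $\kappa$ represents $\kappa[\tau]$ if the content of $\kappa$ represents $\tau$.

**Lemma 1.** *A call to a thunk that represents $\tau$ silently returns $|\tau|$. It leaves $\mathsf{bad}$ in every cell that labels a node of $\tau$, uses only the third ports of these cells, and changes no other cell.*

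*Proof.* By induction on $\tau$. The case $v$ is immediate. For $C(\tau_1,\dots,\tau_n)$, the subtrees have disjoint cells, so the hypothesis applies to each in turn. For $\kappa[\tau']$, the thunk exchanges the content of $\kappa$ for $\mathsf{bad}$ and calls it. That content still represents $\tau'$, since $\kappa$ labels no node of $\tau'$. ∎

**Lemma 2.** *In every reachable state of $\Pi$, each live tag has a valid address. Moreover, $\mathrm{Tree}(\Pi)=\mathrm{Tree}(\Pi^*)$.*

*Proof.* We relate a source state to a state of $\Pi^*$ by an injective assignment of a cell $\kappa_t$ to each tag $t$ created so far. The first two ports of each $\kappa_t$ must be unused. Let $v^*$ be $v$ with its code translated and each pointer $(\alpha,t)$ replaced by those two ports. We require the following.

(a) The control and the source closures correspond under $(\cdot)^*$. The other objects in the store are cells and thunks created by the macros.

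(b) Each location $\ell$ has a loan tree $\tau_\ell=\kappa[\tau]$ such that the content of $\kappa$ represents $\tau$ and $|\tau_\ell|=H(\ell)^*$. Different locations have disjoint cells.

(c) For a live tag $t$ with address $\ell.\pi$, the cell $\kappa_t$ labels a node of $\tau_\ell$, and the constructor edges above this node spell $\pi$. For live tags $t$ and $u$, $t$ is an ancestor of $u$ exactly when $\kappa_t$ is above $\kappa_u$.

(d) For a dead tag $t$, the cell $\kappa_t$ contains $\mathsf{bad}$ and labels no node of these trees.

These conditions hold initially. Conditions (b) and (c) imply that live addresses are valid, so the source is never stuck.

A step or event that is not a reference primitive is matched by the same step or event. It touches no cell and no macro thunk. For $\mathsf{new}\,v$, the macro creates the tree $\kappa[v^*]$, and we assign $\kappa$ to the new tag.

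Now consider a use of $(\alpha,t)$. If $t$ is dead, the macro obtains $\mathsf{bad}$ by (d) and calls it. Both programs then produce $\mathsf{err}$.

If $t$ is live, let $\kappa_t[\tau]$ be its subtree. By Lemma 1, the first line of `use` obtains $v=|\tau|=H(\alpha)^*$ and leaves $\mathsf{bad}$ in the cells of $\tau$. By (c), the tags assigned to these cells are exactly the proper descendants of $t$. They are the tags that the source kills, and they now satisfy (d).

The rest of the macro replaces the subtree by $\kappa_t[\kappa'[\tau']]$, where $\kappa'$ and the $\kappa_i$ below are fresh:

$$
\tau'=\begin{cases}
w^*&\text{for }\mathsf{swap}\text{ with }w,\\
\kappa_1[v]&\text{for }\mathsf{borrow},\\
C(\kappa_1[v_1],\dots,\kappa_n[v_n])&\text{for }\mathsf{split}\text{ with }v=C(v_1,\dots,v_n).
\end{cases}
$$

Reassign $t$ to $\kappa'$ and assign the $\kappa_i$ to its new children. The only occurrence of $t$ in the source state was the operand, so the reassignment changes the image of no other value.

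The thunks above the replaced subtree now represent the updated tree. The value $|\tau'|$ is the image of the new $H(\alpha)$, so (b) holds. The new cells have the positions and ancestry required by (c). The macro returns the image of the source result, so (a) holds.

Each source step is matched by at least one step. Hence the trees agree. ∎

### A.2 Finiteness, Typing and Order

The *size* of a port is the size of its type, and the size of an interface is the sum over its ports. If $P$ is an argument pattern of $p$, then $\mathrm{pt}\,P$ has smaller total size than $p$. The type of each variable of $P$ is also smaller than that of $p$.

**Lemma 3.** *The types and terms of Section 3.3 are finite and well typed. The constructions commute with substitution of target terms and are invariant under renaming of ports. All types in $[\![\Pi]\!]$ have order $O(h(\Pi))$.*

*Proof.* **Types.** The definitions of $\mathrm{Obj}(I;O)$ and $(\mathsf{fn}\,A)^\dagger$ refer only to interfaces and types of smaller size. By simultaneous induction, these types are finite, and their orders are at most the sizes of $(I;O)$ and $\mathsf{fn}\,A$ respectively.

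**Link.** Suppose $i=1$ in (1). The inner link joins $(I_2;O_2)$ with $(O\cdot\mathrm{pt}\,P;I\setminus p)$. Their offered ports are disjoint, and so are their held ports. The ports offered but not held are

$$(I_2\cap O_1)\cup(O_1\setminus I_2)\cup\mathrm{pt}\,P=O_1\cup\mathrm{pt}\,P.$$

The ports held but not offered are

$$(O_2\cap I_1)\cup((I_1\setminus O_2)\setminus p)=I_1\setminus p.$$

This is the interface that $M_1.p(P)$ expects. The total size of the ports of the two arguments, each counted once, decreases because $p$ disappears and only $\mathrm{pt}\,P$ is added.

**Forwarder.** In (2), $z.\varphi(p)(P')$ expects the interface

$$\bigl((I\setminus p)\cdot\mathrm{pt}\,P';\ (O\cdot\mathrm{pt}\,P)\setminus\varphi(p)\bigr).$$

The map $\psi$ is an injection between these lists. This interface is smaller than $(I;O)$.

**Cell.** In (3), $z$ has interface $(\mathrm{pt}\,s\cdot\mathrm{pt}\,P\cdot r;I\setminus p)$. Thus $z.r(s')$ expects $((I\setminus p)\cdot\mathrm{pt}\,s';\mathrm{pt}\,s\cdot\mathrm{pt}\,P)$, which the link provides. The length of $I$ decreases.

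**Commands.** The definition of $T$, including (4) and (5), is structural. The ownership rules ensure three facts: ports captured by a new closure or cell are not used by the remaining command; a reusable closure captures no ports; and a called port does not occur in its argument. Each recursive use of $T$ therefore satisfies its precondition, and each call has the stated interface.

No construction inspects a target term, and port names serve only to match positions. This gives the claims on substitution and renaming.

**Order.** Each port in a list $L$ comes from a $\lambda$, $\mathsf{rec}$ or $\mathsf{share}$ expression on the syntactic path to the current command. Each such expression contributes at most the size of its type. So $L$ has size at most $h(\Pi)$.

Every link and forwarder introduced by $T$ or by (3) therefore starts with ports of total size $O(h(\Pi))$, and expansion does not increase this size. The bound on orders follows from the first paragraph. ∎

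### A.3 Networks

For a value $v$ of the cell calculus, let $v^\dagger$ be the closed symbolic value obtained by replacing each reusable closure $\langle e,\rho\rangle$ by $\mathrm{Fun}(e,\rho^\dagger)$. A *network* is a finite binary tree with the following kinds of leaves.

| Leaf | Interface | Term |
|---|---|---|
| $\mathsf{clo}(p;e,\rho)$ | $(p;\mathrm{pt}\,\rho)$ | $\mathrm{Clo}(p,e,\rho^\dagger)$ |
| $\mathsf{cell}(I;v)$ | $(I;\mathrm{pt}\,v)$ | $\mathrm{Cell}(I,v^\dagger)$ |
| forwarder $\varphi:I\to O$ | $(I;O)$ | $\mathrm{Fwd}_\varphi$ |

Each port is offered by at most one leaf and held by at most one leaf. Each inner node carries an interface as in the definition of Link. The term $[\![N]\!]$ of a network $N$ applies Link at every inner node.

We use two kinds of *network states*.

- A *command state* $(c,\rho,N)$ has $N$ of interface $(L;\varepsilon)$, with the ports of $\rho$ distinct and in $L$. Its term is $T(c,\rho^\dagger,[\![N]\!])$.
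- A *message state* $(N,p,w,N')$ has $N$ of interface $(I;O)$ with $p\in I$, and $N'$ of interface $(O\cdot\mathrm{pt}\,w;I\setminus p)$. The condition on ports holds for the leaves of $N$ and $N'$ together. Its term is $[\![N]\!].p(w^\dagger)\,[\![N']\!]$.

In both cases, every port of the state is offered by some leaf.

**Flattening.** Let $\Phi$ be the union of the maps of all forwarders in a state. It is an injective partial function, because no port is offered or held twice.

Call a port a *source* if it is held by a closure or a cell, or if it occurs in the control. The control is $\rho$ in a command state and $p,w$ in a message state. No forwarder holds a source, so no source is in the range of $\Phi$.

For a source $q$, the sequence $q,\Phi(q),\Phi^2(q),\dots$ therefore has no repetition. It ends at a port $\hat q$ offered by a closure or a cell. Different sources have disjoint sequences.

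The *flattening* of a network state replaces every source $q$, where it is held, by $\hat q$. It keeps the closure and cell leaves as its store and deletes the forwarders. The result is a state of the cell calculus, with control $(c,\hat\rho)$ or $\hat p\triangleleft\hat w$.

**Lemma 4 (Routing).** *The term of a message state reduces to the term of a message state $(X,q,w_1,N_1)$ with the same flattening, in which $X$ is a single closure or cell.*

*Proof.* Let the state be $(N,p,w,N')$. We use lexicographic induction, first on the length of the $\Phi$-sequence from $p$ and then on the height of $N$. If $N$ is a closure or a cell, we are done.

Suppose $N$ has two children, $K$ and $K'$, with $K$ offering $p$. By (1), the term reduces to that of $(K,p,w,K'')$, where $K''$ has children $K'$ and $N'$. The leaves are unchanged, so the flattening and the $\Phi$-sequence are unchanged. The height decreases.

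Suppose $N$ is a forwarder $\varphi$. By (2), the term reduces to that of $(N',\varphi(p),w',\psi)$, where $w'$ has globally fresh ports. The function $\Phi$ loses the pair $p\mapsto\varphi(p)$ and gains $w'{\to}w$.

No other source has a sequence through $p$, and each port of $w'$ leads to the same endpoint as the corresponding port of $w$. Hence the flattening is unchanged. The sequence from the called port is shorter by one. ∎

### A.4 Simulation

**Lemma 5.** $\mathrm{Tree}(\Pi^*)=\mathrm{Tree}([\![\Pi]\!])$.

*Proof.* Relate the flattening of each network state to its term, up to renaming of ports. The initial states are related through the forwarder with empty interface. We check each kind of step, using the substitution property of Lemma 3.

First consider a command state $(c,\rho,N)$.

- **Structural steps and $\mathsf{rec}$.** By the definition of $T$, the term is already that of the successor state, with the same network.
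- **Operations.** The arguments of $op_P$ are constants. The term reduces to the continuation for the result, with the same network.
- **Allocation of a closure or a cell.** The term is already that of a state with one more leaf. This leaf takes over the captured ports, and $\Phi$ does not change. The new state therefore flattens to the successor.
- **Call of a reusable closure.** By (5), the term reduces in at least one step to the translation of the body. The network gains a forwarder with empty map, which does not affect flattening.
- **Call of a port $p$ with argument $w$.** The term is already that of the message state $(N,p,w',w'{\to}w)$. Its flattening has control $\hat p\triangleleft\hat w$ and the same store.
- **Events.** The term is the same event applied to the terms of the successor states.

Next consider a message state. By Lemma 4, we may assume that it is $(X,p,w,N')$ with $X$ a closure or a cell.

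- **$X=\mathsf{clo}(p;\lambda y.c,\rho)$.** The network $N'$ has interface $(\mathrm{pt}\,\rho\cdot\mathrm{pt}\,w;\varepsilon)$. By (4), the term reduces to that of $(c,\rho[y\mapsto w],N')$. On flattenings, this removes the closure and enters its body.
- **$X=\mathsf{cell}(I;v)$ and $w=(u,r)$.** By (3), the term reduces to that of $(N',r,v',K)$. The leaves of $K$ are $\mathsf{cell}(I\setminus p;u)$ and the forwarder $v'{\to}v$. On flattenings, this stores $\hat u$ and sends $\hat v$ to $\hat r$, which is the exchange step.

Both message cases take at least one reduction step.

Every silent step other than a call or a message delivery makes the command smaller, and a call of a port is followed by a delivery. An infinite silent run therefore contains infinitely many deliveries or calls of reusable closures. It is thus matched by an infinite head reduction. Hence the trees agree. ∎

Lemmas 2, 3 and 5 prove Theorem 1.

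## B Proof of the Lower Bound

Let $\exp_0(m)=m$ and $\exp_{j+1}(m)=2^{\exp_j(m)}$. We interpret MSO formulas in the finite orders $[n]=\{0,\dots,n-1\}$ with $n\ge1$. A $\Sigma_r$ formula is a prenex formula with $r$ alternating quantifier blocks, possibly empty, of which the first is existential. A block may mix individual and set variables. The class $\Pi_r$ is dual.

The next lemma is the classical counter construction of Meyer and Stockmeyer [19]. We include its proof to keep track of the number of blocks.

**Lemma 6.** *There is a constant $b$ with the following property. Fix $j\ge1$ and a deterministic one-tape machine that runs in time $\exp_j(m)$. From an input of length $m$, one can compute in polynomial time a $\Sigma_{j+b}$ sentence that holds in some $[n]$ exactly when the machine accepts.*

*Proof.* Put

$$F_0=m+3,\qquad F_{i+1}=F_i\,2^{F_i},\qquad G_0=0,\qquad G_{i+1}=F_i+G_i.$$

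We construct formulas $D_i(x,y)$ that hold in $[n]$ exactly when $y=x+F_i$ and $y+G_i<n$. The formula $D_0$ lists the intermediate points. Define $D_{i+1}(x,y)$ as

$$\exists M,B,z.\ D_i(y,z)\wedge\mathit{Init}\wedge\forall u,v.\ \bigl(D_i(u,v)\wedge x\le u<y\to\mathit{Step}\bigr).\tag{6}$$

The formula $\mathit{Init}$ says that $x<y$ are the least and greatest elements of $M$, so that $M$ cuts $[x,y)$ into segments. It also says that $B$ is empty on the first segment, and that the last segment is the only one contained in $B$.

The formula $\mathit{Step}$ says two things.

- If $u\in M$, then $v$ is the next element of $M$.
- If $v<y$, then $B$ differs at $u$ and $v$ exactly when all earlier positions in the segment of $u$ belong to $B$.

The conjunct $D_i(y,z)$ can be satisfied exactly when $y+G_{i+1}<n$. It ensures that $D_i(u,u+F_i)$ holds for every $u<y$. Thus (6) says that the segments have length $F_i$ and count in binary from $0$ to $2^{F_i}-1$. This proves the specification of $D_{i+1}$.

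Since $F_j\ge\exp_j(m)+3$, a segment of length $F_j$ can hold any configuration of the machine. The required sentence is (6) with $i=j$, with $x$ and $y$ existentially quantified, and with $B$ replaced by sets that label each position with one configuration symbol. We keep the conditions on $M$ and replace those on $B$.

The new formula $\mathit{Init}'$ says that the first segment is the initial configuration and the last is accepting. The new formula $\mathit{Step}'$ says that, if $v<y$, the label of $v$ follows by the transition rule from the labels of $u$ and its neighbours in its segment.

The formulas $D_0$, $\mathit{Init}$, $\mathit{Init}'$, $\mathit{Step}$ and $\mathit{Step}'$ have a number of quantifier blocks bounded independently of $j$, $m$ and the machine. Choose $b$ so that the first three are in $\Sigma_{b-1}$ and the last two in $\Pi_{b-1}$.

If $D_i\in\Sigma_{i+b-1}$, then the universal conjunct of (6) is in $\Pi_{i+b-1}$, since $D_i$ occurs negatively there. Hence $D_{i+1}\in\Sigma_{i+b}$. The final sentence is likewise in $\Sigma_{j+b}$. For fixed $j$, it has polynomial size. ∎

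*Proof of Theorem 2(1).* Fix $k$. We first reduce finite satisfiability of $\Sigma_k$ sentences to acceptance of $Z_k$, in exponential time.

Let the sentence be $\phi=Q_1\vec X_1\cdots Q_k\vec X_k.\,\chi$. Pad it so that each block has exactly $r\ge1$ variables. A word $w_i$ of length $rn$ encodes $r$ subsets of $[n]$: bit $rt+s$ says whether $t$ belongs to the $s$-th set. An individual variable denotes the least element of its set, or $0$ if the set is empty. Thus every word encodes a valuation of block $i$, and every valuation is encoded.

In the output of $Z_k$, the $t$-th group of $rk$ bits gives the membership of $t$ in all these sets. Each atom of $\chi$ can be evaluated on the sequence of groups with a constant number of states. Taking the product over the atoms and buffering one group gives a deterministic word automaton for $\chi$. It can be built in time exponential in $|\phi|$.

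Now construct an alternating tree automaton as follows.

- At $\mathsf{more}$ nodes it chooses a child existentially. It may stop only when the chosen length is a positive multiple of $r$.
- At $\mathsf{in}_i$ nodes it branches existentially or universally according to $Q_i$.
- On the output it runs the word automaton, and at $\mathsf{end}$ it accepts if that automaton does.

All priorities are odd, so it rejects the infinite branch. This automaton accepts $Z_k$ exactly when $\phi$ holds in some $[n]$.

Finally, put $k_0=b+2$ and $j=k-b$. Suppose that acceptance of $Z_k$ were in $(k-k_0)$-EXPTIME, that is, in $(j-2)$-EXPTIME. By Lemma 6 and the reduction above, every language decided in time $\exp_j(m)$ on one tape would be in $(j-1)$-EXPTIME. This contradicts the time hierarchy theorem. ∎
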